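# The optimal oracle constant for selecting a regularization operator from $q$ runs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Loubes and Ludeña proposed to judge a regularization operator by applying it a second time, to its own residual. We ask how well one can select in this way when each candidate may be run $q$ times. For commuting regularizers with filters in $[0,1]$, the optimal leading constant in an oracle inequality for the reconstruction error is
$$1+\frac1{2(q-1)^2}.$$
A penalized Chebyshev contrast comes arbitrarily close to this constant, and for every ill-posed operator there is a family on which no rule based on $q$ runs does better. If filters may change sign, the excess over one has order $1/q$. We also show that the original criterion is not rate optimal for Tikhonov regularization, and find its exact rate.

## Introduction

Consider the recovery of an element $x_0$ of a Hilbert space $X$ from the data
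$$\mathbf y=Tx_0+\varepsilon\in\mathbb R^n, \tag{1}$$
where $T$ is a known, badly conditioned linear operator. A family of regularization operators $R_k$ provides estimators $\hat x_k=R_k\mathbf y$, and the index $k$ has to be chosen from the data. Loubes and Ludeña [13] proposed to minimize
$$\|u_k\|^2+\mathrm{pen}(k),\qquad u_k=R_k(\mathbf y-T\hat x_k). \tag{2}$$
This contrast needs no inverse of $T$, no singular value decomposition and no comparison between estimators. Each candidate is just run twice. This raises the question of what can be achieved with two runs, or with $q$ runs.

Earlier oracle inequalities in the norm of $X$ come mostly from two sources. The first is unbiased risk estimation. It gives leading constants close to one [4], under a condition on the tails of the filters which ordinary Tikhonov regularization violates. Golubev's inequality [6] covers all ordered smoothers, but for Tikhonov's method it contains a term growing like the square root of the discretization dimension, and the remedy proposed there is to change the estimator. See [14] for a study of this instability. Minimizing an estimate of the prediction risk avoids it and gives optimal rates, at the cost of half a unit of qualification [11]. The second source is pairwise comparison of estimators [15, 5, 12], which gives optimal rates but does not aim at the best leading constant. The contrast in (2) is the quasi-optimality functional. Without a penalty, it is known to be rate optimal under additional conditions on the signal [8], or on average [1].

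We determine the best constant for $q$ runs. With one run there is no oracle inequality for general families. With two runs and filters in $[0,1]$, the best constant is $3/2$, and it is approached by replacing (2) with
$$-\|\hat x_k+u_k\|^2-\|u_k\|^2+\mathrm{pen}(k). \tag{3}$$
In general the constant is the value of an extremal problem for polynomials. The upper bound requires neither an ordering nor a tail condition. The lower bound applies to arbitrary nonlinear, randomized rules. We also show that a change of contrast is necessary: Theorem 2.1 of [13] fails for Tikhonov regularization, and no penalty makes (2) comparable to the oracle.

Several ideas are borrowed. The penalization argument follows Birgé and Massart [2]. The duality between polynomial approximation and moment matching is used as in [10]. Chebyshev bounds for methods that only apply an operator to vectors are classical [16]. Approximation by polynomials without a linear term, with an error of order $q^{-2}$, appears in a different estimation problem in [9].

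Section 1 sets out the model and the classes of rules. Section 2 contains the oracle inequality and its converse. Section 3 treats standard methods, and Section 4 collects the technical lemmas.

## 1. Model, assumptions and selection rules

The operators $T:X\to\mathbb R^n$ and $R_k:\mathbb R^n\to X$ are bounded and linear, $R_k\ne0$, and $k$ ranges over a finite set. The space $\mathbb R^n$ carries the Euclidean norm. Put $H_k=R_kT$ and
$$b_k=\|(I-H_k)x_0\|^2,\quad v_k=\sigma^2\,\mathrm{Tr}(R_k^*R_k),\quad s_k=\sigma^2\|R_k\|^2,\quad D_k=v_k/s_k ,$$
where $\sigma^2$ is the known noise variance. The risk of $\hat x_k$ is $r_k(x_0)=b_k+v_k$. We fix an interval $\mathcal H=[h_-,h_+]$ containing $[0,1]$.

**AN noise.** The $\varepsilon_i$ are i.i.d. and centered, with variance $\sigma^2$, and $\mathbb E|\varepsilon_i|^m\le m!\,\sigma^m/2$ for all integers $m\ge2$.

**CR commuting regularizers.** Each $H_k$ is self-adjoint with spectrum in $\mathcal H$, and $H_kR_m=H_mR_k$ for all $k,m$.

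The commutation relation is of the kind used in [5]. For lower bounds and applications we use a diagonal setting.

**SD singular decomposition.** $X=\mathbb R^d$ with $d=d_n\to\infty$ and $d\le n$, and $T^*T=n\,\mathrm{diag}(\lambda_1^2,\dots,\lambda_d^2)$ for a fixed positive sequence $\lambda_j\to0$.

Under **SD**, the vector $Z=(T^*T)^{-1}T^*\mathbf y$ has coordinates
$$Z_j=x_{0,j}+\delta\,\xi_j/\lambda_j,\qquad \delta=\sigma/\sqrt n,$$
where the $\xi_j$ are uncorrelated with unit variance. A *filter* $h_k\in\mathcal H^d$ defines the estimator $\hat x_{k,j}=h_{k,j}Z_j$. Every family of filters satisfies **CR**.

**Example 1.1.** The interval $[0,1]$ covers Tikhonov regularization with arbitrary diagonal penalty matrices, as in [13], as well as Landweber iteration and projections. Accelerated Landweber methods overshoot and require $h_+>1$. Mollification by a kernel whose Fourier transform changes sign requires $h_-<0$.

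Running $R_k$ a total of $q$ times produces the vectors $H_k^{i-1}\hat x_k$, $1\le i\le q$.

**Definition 1.2.** A *$q$-run rule* is a choice $\hat k$ that depends on the data only through the following numbers, collected over all $k$:

- the inner products between the vectors $H_k^{i-1}\hat x_k$, $1\le i\le q$;
- the inner products between the vectors $\mathbf y$ and $TH_k^{i-1}\hat x_k$, $1\le i\le q$.

A *comparison rule of depth $q$* may use all inner products between the vectors $H_{k_1}\cdots H_{k_{i-1}}\hat x_{k_i}$, with $i\le q$ and arbitrary indices, and all inner products between $\mathbf y$ and their images under $T$, including those between two such images and $\|\mathbf y\|^2$.

Rules may be randomized, and may depend in any way on $T$, the family and the noise law. In particular, deterministic penalties are not counted as runs.

The discrepancy principle, generalized cross-validation and Mallows' criterion are 1-run rules. Rules (2) and (3) are 2-run rules. Lepski's balancing principle has depth 1, and the Goldenshluger–Lepski rule has depth 2.

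## 2. Adaptive choice from $q$ runs

Without noise, $q$ runs give the moments $\langle H_k^ix_0,x_0\rangle$ for $2\le i\le 2q$. The bias involves the moments of orders 0, 1 and 2. The moment of order 0 is common to all candidates, so the obstacle is the missing moment of order 1. We therefore replace $(1-h)^2$ by a comparable polynomial $(1-h)^2Q(h)$ with no linear term.

Let $\mathcal Q_q$ be the set of polynomials $Q$ of degree at most $2q-2$ that are positive on $\mathcal H$ and satisfy $Q(0)=1$, $Q'(0)=2$. Write $Q_-$ and $Q_+$ for the minimum and maximum of $Q$ on $\mathcal H$, and set
$$c_q=\inf_{Q\in\mathcal Q_q}Q_+/Q_- .$$
The set $\mathcal Q_1$ is empty, so $c_1=\infty$.

**Proposition 2.1.** *Let $q\ge2$. If $h_-=0$, then*
$$c_q=1+\frac{h_+}{2(q-1)^2}.$$
*If $h_-<0$, then $c_q=1+2\sqrt{|h_-|h_+}\,/q+O(q^{-2})$.*

*Proof.* Put $N=2q-2$. If $f$ has degree at most $N$ and $|f|\le1$ on $[u,w]$, the inequalities of Markov and Bernstein [3] state that, on this interval,
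$$|f'(h)|\le\frac{2N^2}{w-u},\qquad |f'(h)|\le\frac N{\sqrt{(h-u)(w-h)}}.$$
Apply them at $h=0$ to $Q-(Q_++Q_-)/2$. This gives $Q_+-Q_-\ge2h_+/N^2$ if $h_-=0$, and $Q_+-Q_-\ge4\sqrt{|h_-|h_+}/N$ if $h_-<0$. Since $Q_-\le1$, we have $Q_+/Q_-\ge1+Q_+-Q_-$, and both lower bounds follow.

Let $\mathsf C_N(\cos\varphi)=\cos N\varphi$ be the Chebyshev polynomial. If $h_-=0$, equality holds for
$$Q(h)=1+\frac{h_+}{N^2}\big(1-\mathsf C_N(1-2h/h_+)\big). \tag{4}$$
If $h_-<0$, let $f_a$ be the Chebyshev polynomial transported to $[-a,h_+]$. Then $f_a(0)=\cos\big(N\arccos\frac{a-h_+}{a+h_+}\big)$. For large $N$ this vanishes at some $a\ge|h_-|$ with $a=|h_-|+O(1/N)$, and then $|f_a'(0)|=N/\sqrt{ah_+}$. Take $Q=1\pm2\sqrt{ah_+}f_a/N$, with the sign that gives $Q'(0)=2$. □

Given $Q\in\mathcal Q_q$, define
$$g(h)=\frac{1-(1-h)^2Q(h)}{h^2}.$$
This is a polynomial of degree at most $2q-2$. With maxima taken over $\mathcal H$, let
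$$M=\max|g|,\qquad M'=\max|hg|\cdot\max\sqrt{1-h^2g},\qquad \kappa=M+2+32M'^2 .$$
For $0<\theta\le1/2$ and weights $L_k\ge0$, put $A_k=R_k^*\big(Q_-I+g(H_k)\big)R_k$ and
$$\mathrm{pen}(k)=\sigma^2\,\mathrm{Tr}A_k+\kappa\,(\theta+L_k/\theta)\,v_k .$$
We select
$$\hat k\in\arg\min_k\big\{-\langle g(H_k)\hat x_k,\hat x_k\rangle+\mathrm{pen}(k)\big\}. \tag{5}$$
This is a $q$-run rule, because $\langle H_k^i\hat x_k,\hat x_k\rangle=\langle H_k^{\lfloor i/2\rfloor}\hat x_k,H_k^{\lceil i/2\rceil}\hat x_k\rangle$. For $q=2$ and $\mathcal H=[0,1]$, formula (4) gives $g(h)=(2-h)^2+(1-h)^2$, and (5) becomes (3).

**Theorem 2.2.** *Assume **AN** and **CR**. There are absolute constants $c_0,C>0$ such that, for every $x_0\in X$,*
$$\mathbb E\|\hat x_{\hat k}-x_0\|^2\le\frac{(1+\theta)^2}{1-\theta}\min_k\Big[\frac{Q_+}{Q_-}\,b_k+v_k+\frac\kappa{Q_-}\Big(\theta+\frac{2L_k}\theta\Big)v_k\Big]+\frac{C\kappa}{Q_-\theta}\,\Sigma,$$
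*where $\Sigma=\sum_ks_k\,e^{-c_0\sqrt{L_kD_k}}$.*

The sum $\Sigma$ is of the same type as the Kraft sum in [13]. Take $L_k=\theta^2$ with $\theta$ small. For every $\eta>0$ we obtain a $q$-run rule with
$$\mathbb E\|\hat x_{\hat k}-x_0\|^2\le(c_q+\eta)\min_kr_k(x_0)+C'\sum_ks_k\,e^{-c'\sqrt{D_k}}, \tag{6}$$
where $c',C'>0$ depend only on $q$, $\eta$ and $\mathcal H$.

*Proof.* Set $P_k=H_k^2g(H_k)$ and $S_k=H_kg(H_k)R_k$, and define
$$\beta_k=\langle(I-P_k)x_0,x_0\rangle,\qquad\Lambda_k=\langle x_0,S_k\varepsilon\rangle,\qquad\chi_k=\langle g(H_k)R_k\varepsilon,R_k\varepsilon\rangle .$$
Then $Q_-b_k\le\beta_k\le Q_+b_k$, and the contrast in (5) equals $\beta_k-\|x_0\|^2-2\Lambda_k-\chi_k$. We call a variable $\langle a,\varepsilon\rangle/\sigma$, with $a$ deterministic and $\|a\|\le1$, a *standard form*.

Fix an index $l$. For $k=\hat k$, minimality gives
$$\beta_k\le\beta_l+2(\Lambda_k-\Lambda_l)+\chi_k-\mathrm{pen}(k)+\mathrm{pen}(l)-\chi_l .$$
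By Lemma 4.2 there are standard forms $G_k$, and a variable $G$ with $\mathbb EG^2\le1$, such that for all $k$
$$2|\Lambda_k-\Lambda_l|\le\theta(\beta_k+\beta_l)+\frac{32M'^2}\theta\,(s_kG_k^2+s_lG^2).$$
Expanding the loss, we also have, for some standard forms $\tilde G_k$,
$$\|\hat x_k-x_0\|^2\le(1+\theta)b_k+s_k\tilde G_k^2/\theta+\|R_k\varepsilon\|^2 .$$
These three inequalities and $Q_-\le1$ yield
$$Q_-\frac{1-\theta}{1+\theta}\,\|\hat x_{\hat k}-x_0\|^2\le(1+\theta)\beta_l+\mathrm{pen}(l)-\chi_l+\frac{\kappa s_lG^2}\theta+\sum_k(W_k)_+, \tag{7}$$
where
$$W_k=\langle A_k\varepsilon,\varepsilon\rangle+\frac{s_k}\theta\,(32M'^2G_k^2+\tilde G_k^2)-\mathrm{pen}(k).$$

We have $\sigma^2\|A_k\|\le(M+1)s_k$ and $\sigma^2\|A_k\|_{\rm HS}\le(M+1)\sqrt{v_ks_k}$. Moreover $\sqrt{v_ks_kt}+s_kt\le\theta v_k+s_kt/\theta$ for $t\ge0$. Lemma 4.1 therefore shows that
$$\mathbb P\big(W_k>\kappa s_k(t-L_kD_k)/\theta\big)\le3C_0e^{-2c_0\sqrt t}.$$
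Integration over $t\ge L_kD_k$ gives $\sum_k\mathbb E(W_k)_+\le C\kappa\Sigma/\theta$.

Next,
$$\mathbb E[\mathrm{pen}(l)-\chi_l]=Q_-v_l+\kappa(\theta+L_l/\theta)v_l.$$
Finally $s_l\le L_lv_l+e^{c_0}\Sigma$, as one sees by separating the cases $L_lD_l\ge1$ and $L_lD_l<1$. Taking expectations in (7) and minimizing over $l$ proves the theorem. □

For the converse, assume **SD**. Say that $c$ is *unattainable* for a class of rules if there is a finite family of finitely supported filters with values in $\mathcal H$, not depending on $n$, such that
$$\liminf_{n\to\infty}\ \inf_{\hat k}\ \sup_{\|x_0\|\le1}\Big[\mathbb E\|\hat x_{\hat k}-x_0\|^2-c\min_kr_k(x_0)\Big]>0, \tag{8}$$
where the infimum is over the class. For such a family the remainder in (6) is $O(1/n)$, whereas (8) excludes every remainder that tends to zero.

**Theorem 2.3.** *Assume **AN** and **SD**, with any positive sequence $\lambda_j\to0$, and let $q\ge1$.*

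*(i) Every $c<c_q$ is unattainable for $q$-run rules.*

*(ii) Every $c<1+1/(8q^2)$ is unattainable for comparison rules of depth $q$. This holds already for a family consisting of a spectral cut-off and one nonincreasing filter with values in $[0,1]$.*

Together with (6), part (i) shows that $c_q$ is the optimal constant. For $\mathcal H=[0,1]$, part (ii) shows that comparisons between candidates can reduce the excess over one by at most a factor $4+o(1)$. In particular, no calibration of the Lepski or Goldenshluger–Lepski rules has a leading constant arbitrarily close to one for all families.

These are worst-case statements over families. A particular family may allow a smaller constant, and we do not determine the exact constant for comparison rules.

*Proof.* We may assume $c\ge1$. In both parts we construct the measures required by Lemma 4.4.

(i) Take $\mu,\mu'$ from Lemma 4.3, and put $B=\int(1-h)^2d\mu$ and $B'=\int(1-h)^2d\mu'$, so that $B>cB'$. Let $e_k$ be the product measure on $\mathcal H^K$ with factor $\mu'$ in position $k$ and factor $\mu$ elsewhere.

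A $q$-run rule is an $\mathcal F$-rule, in the sense of Lemma 4.4, for $\mathcal F=\{z_l^i:l\le K,\ 2\le i\le2q\}$. The measures $e_k$ agree on $\mathcal F$. In the notation of that lemma, $B_{kk}=B'$ and $B_{kl}=B$ for $l\ne k$. Condition (13) reads $(K-1)B+B'>cKB'$, which holds for large $K$.

(ii) Now $K=2$, and $\mathcal F$ consists of all monomials of total degree between 2 and $2q$. Choose $0<h_0<1$ with $c\le1+h_0/(8q^2)$.

On polynomials of degree at most $2q$, with the uniform norm on $[0,h_0]$, the functional $f\mapsto f'(0)$ has norm at most $8q^2/h_0$ by Markov's inequality. By the theorems of Hahn–Banach and Carathéodory, it is represented by a finitely supported signed measure $\pi^+-\pi^-$ on $[0,h_0]$ of total variation at most $8q^2/h_0$. Taking $f=1$ shows that $\pi^+$ and $\pi^-$ have the same mass $w\le4q^2/h_0$. The numbers $J^\pm=\int(2h-h^2)\,d\pi^\pm\ge0$ satisfy $J^+-J^-=2$.

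Let $m=(J^-+1)/(1-h_0)^2$ and, with $\mathbf 1_z$ denoting the point mass at $z$,
$$e_1=m\mathbf 1_{(1,h_0)}+\mathbf 1_0\otimes\pi^-,\qquad e_2=m\mathbf 1_{(1,h_0)}+\mathbf 1_0\otimes\pi^+ .$$
These measures agree on $\mathcal F$, and
$$B_{11}=B_{21}=w,\qquad B_{12}=w+1,\qquad B_{22}=w-1.$$
Condition (13) reads $2w>c(2w-1)$, which holds since $c\le1+1/(2w)$. In Lemma 4.4, list $(1,h_0)$ first and then the points $(0,h)$ by decreasing $h$. The two filters then have the stated form. □

## 3. Applications to classical regularization methods

Throughout this section we assume **SD**, with $d\ge n^{1/(2p+1)}$, and

**SV singular values.** $\lambda_j\asymp j^{-p}$ for some $p>1/2$.

Implied constants never depend on $n$ or $d$. The source sets are
$$\mathcal A_\nu=\{x:\ x_j=\lambda_j^{2\nu}w_j,\ \|w\|\le1\}.$$

### 3.1. Tikhonov regularization

The filter is $h_{\alpha,j}=\lambda_j^2/(\lambda_j^2+\alpha)$. Put $\gamma=1+1/(2p)$. Splitting sums at $j=\alpha^{-1/(2p)}$ gives, for $d^{-2p}\le\alpha\le1$,
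$$v(\alpha)\asymp\delta^2\alpha^{-\gamma},\qquad s(\alpha)\asymp\delta^2/\alpha,\qquad D(\alpha)\asymp\alpha^{-1/(2p)}. \tag{9}$$

**Proposition 3.1.** *Assume **AN**. For every $q\ge2$ and $\eta>0$, rule (5), with suitable tuning and on a suitable geometric grid, satisfies for all $x_0$*
$$\mathbb E\|\hat x_{\hat\alpha}-x_0\|^2\le\Big(1+\frac1{2(q-1)^2}+\eta\Big)\inf_{d^{-2p}\le\alpha\le1}r_\alpha(x_0)+\frac Cn, \tag{10}$$
*where $C$ does not depend on $x_0$, $n$ or $d$.*

*Proof.* Use the points $\alpha_k=a^{-k}$ in $[d^{-2p},1]$, where $a>1$. Rounding $\alpha$ up to the grid decreases the variance and multiplies the squared bias by at most $a^2$. By (9), the sum in (6) is at most $C\delta^2\sum_{k\ge0}a^k\exp(-c\,a^{k/(4p)})=O(1/n)$. Apply (6) with $\eta/2$ and take $a$ close to one. □

All $q$ runs at a given $\alpha$ solve linear systems with the same matrix. On $\mathcal A_\nu$, for $0<\nu\le1$, the bias is at most $\alpha^\nu$. Hence (10) gives the rate
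$$\phi_n=n^{-4\nu p/(4\nu p+2p+1)}$$
for all these $\nu$ simultaneously. This is the rate announced in [13] for rule (2). That rule does not achieve it.

**Proposition 3.2.** *Let the noise be Gaussian and let $0<\nu\le1$. Let $\hat k$ minimize (2) over the points $\alpha_k=2^{-k}$ in $[d^{-2p},1]$.*

*(i) If $\mathrm{pen}(k)\asymp v_k$, then*
$$\sup_{x_0\in\mathcal A_\nu}\mathbb E\|\hat x_{\hat k}-x_0\|^2\asymp\phi_n^{\nu/(1+\nu)} .$$

*(ii) For any sequence of deterministic real penalties,*
$$\sup_{x_0\in\mathcal A_\nu}\frac{\mathbb E\|\hat x_{\hat k}-x_0\|^2}{\min_kr_k(x_0)+1/n}\longrightarrow\infty .$$

Part (i) covers the penalty of [13] with constant positive weights. It contradicts Theorem 2.1 and inequalities (10) and (11) of that paper. The proof given there uses the bound $R_kT\ge1$, which is false for these operators.

*Proof.* (i) Put
$$\psi_k=\|H_k(I-H_k)x_0\|,\qquad F_k=\psi_k+\sqrt{\mathrm{pen}(k)},\qquad U=\max_k\frac{\|R_k\varepsilon\|}{\sqrt{\mathrm{pen}(k)}}.$$
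Lemma 4.1 gives $\mathbb P(\|R_k\varepsilon\|^2>3uv_k)\le C_0e^{-2c_0\sqrt{uD_k}}$ for $u\ge1$. By (9), each moment of $U$ is therefore bounded uniformly in $n$.

Since $|\|u_k\|-\psi_k|\le U\sqrt{\mathrm{pen}(k)}$, the quantities $F_k$ and $\|u_k\|+\sqrt{\mathrm{pen}(k)}$ are within a factor $1+U$ of each other. Thus
$$F_{\hat k}\le\sqrt2\,(1+U)^2\min_kF_k. \tag{11}$$
Let $\alpha_*=\delta^{2/(2\nu+\gamma)}$. It lies in $[d^{-2p},1]$ for large $n$, and $\alpha_*^{2\nu}\asymp v(\alpha_*)\asymp\phi_n$.

For the upper bound, note that $\min_kF_k\le C\alpha_*^\nu$ on $\mathcal A_\nu$. Let $t=\alpha_*^{\nu/(1+\nu)}$. Every filter of the family is at least $t/2$ where $\lambda_j^2>t$, so $\sqrt{b_k}\le t^\nu+2\psi_k/t$. By (11),
$$\|\hat x_{\hat k}-x_0\|\le t^\nu+(2/t+U)F_{\hat k}\le C(1+U)^3t^\nu,$$
and $t^{2\nu}\asymp\phi_n^{\nu/(1+\nu)}$.

For the lower bound, let $t=(\eta\alpha_*^\nu)^{1/(1+\nu)}$, with $\eta$ small and fixed. Then $t\ge\alpha_*$ for large $n$. Write $f_\alpha$ for the basis vector of index $j(\alpha)=\lceil\alpha^{-1/(2p)}\rceil$, so that $\lambda_{j(\alpha)}^2\asymp\alpha$. Take
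$$x_0=a\Big(t^\nu f_t+\alpha_*^\nu\sum_{\alpha_*\le\alpha_k\le t}f_{\alpha_k}\Big).$$
Summing a geometric series shows that $x_0\in\mathcal A_\nu$ for a small constant $a$ independent of $\eta$.

If $\alpha_k\le t$, then $F_k\ge c\alpha_*^\nu$. This comes from $\psi_k$ when $\alpha_k\ge\alpha_*$, and from the penalty otherwise. On the other hand, at $\alpha_0=1$,
$$F_0\le C(t^{1+\nu}+\delta)=(C\eta+o(1))\,\alpha_*^\nu .$$
Choose a constant $u$ with $\mathbb P(U\le u)\ge3/4$. If $\eta$ is small enough, (11) forces $\alpha_{\hat k}>t$ on $\{U\le u\}$. If also $\xi_{j(t)}\le0$, the error in coordinate $j(t)$ is at least $ct^\nu$. Both events occur together with probability at least $1/4$.

(ii) Suppose that the ratio is bounded along a subsequence. The variable $V(\alpha)=\|R_\alpha\varepsilon\|^2$ decreases in $\alpha$, and Chebyshev's inequality gives
$$\mathbb P\big(V(\alpha)<v(\alpha)/2\big)\le8/D(\alpha). \tag{12}$$
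Let $\hat\alpha^0$ be the parameter chosen when $x_0=0$. Then $\mathbb EV(\hat\alpha^0)\le C\delta^2$. By (9), (12) and Markov's inequality, $\mathbb P(\hat\alpha^0\ge a)\ge3/4$ for some fixed $a>0$ and all large $n$ in the subsequence.

Fix $i$ with $t=\lambda_i^2$ small. Let $x_0$ have the single nonzero coordinate $x_{0,i}=\delta t^{-\gamma}$, so that $x_0\in\mathcal A_\nu$ for large $n$. Let $\hat\alpha$ be the parameter chosen for this signal with the same noise. When $\xi_i\ge0$, the signal adds to the criterion a positive multiple of $w(\alpha)^2$, where $w(\alpha)=\alpha t/(\alpha+t)^2$. Comparing the two minimizations gives $w(\hat\alpha)\le w(\hat\alpha^0)$. If $\hat\alpha^0\ge a$, then $w(\hat\alpha)\le t/a$, so
$$\hat\alpha\ge t\quad\text{or}\quad\hat\alpha\le4t^2/a .$$

For small $t$, the event
$$\{\hat\alpha^0\ge a,\quad 0\le\xi_i\le3,\quad V(4t^2/a)\ge v(4t^2/a)/2\}$$
has probability at least $1/8$. On it, the loss is at least $\delta^2(t^{-\gamma}-3t^{-1/2})^2/4$ in the first case, and at least $V(4t^2/a)-9\delta^2/t$ in the second. The risk is therefore at least $c\,\delta^2t^{-2\gamma}$, with $c$ independent of $t$.

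A grid point of order $t^{3/2}$ has risk at most $C(t+t^{\gamma/2})\delta^2t^{-2\gamma}$. Since $t$ can be arbitrarily small, the ratio cannot be bounded. □

### 3.2. Landweber iteration and projections

After $m$ Landweber steps the filter is $1-(1-\omega\lambda_j^2)^m$, where $0<\omega\le1/\sup_j\lambda_j^2$. Up to constants this is the Tikhonov filter with $\alpha=1/m$, so (9) holds. Taking all $1\le m\le d^{2p}$ as candidates, the sum in (6) is at most $C\delta^2\sum_mm\exp(-c\,m^{1/(4p)})=O(1/n)$. Hence (10) also holds for the choice of the stopping index.

For filters with values in $\{0,1\}$, the contrast in (2) vanishes identically. Since $g(1)=1$, the contrast in (5) equals $-\|\hat x_k\|^2$, the usual model selection contrast.

## 4. Appendix

**Lemma 4.1.** *Under **AN** there are absolute constants $c_0,C_0>0$ such that, for every symmetric $A$, every standard form $G$ and every $t\ge0$, each of the events*
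$$\big\{\langle A\varepsilon,\varepsilon\rangle>\sigma^2(\mathrm{Tr}A+\|A\|_{\rm HS}\sqrt t+\|A\|t)\big\}\quad\text{and}\quad\{G^2>t\}$$
*has probability at most $C_0e^{-2c_0\sqrt t}$.*

*Proof.* **AN** implies $\mathbb Ee^{|\varepsilon_i|/(2\sigma)}\le2$. For independent centered variables with this property, the Hanson–Wright inequality of [7, Proposition 1.1] states that
$$\mathbb P\big(|\langle A\varepsilon,\varepsilon\rangle-\sigma^2\mathrm{Tr}A|\ge\sigma^2u\big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\|A\|_{\rm HS}^2},\sqrt{\frac u{\|A\|}}\Big\}\Big),$$
with $c$ absolute. The first claim follows because $\min(t,\sqrt t)\ge\sqrt t-1$. The second is the case of rank one, after adjusting the constants. □

The next lemma controls the linear terms without any ordering of the family.

**Lemma 4.2.** *In the notation of the proof of Theorem 2.2, fix $l$. There are standard forms $G_k$, and a variable $G\ge0$ with $\mathbb EG^2\le1$, such that for all $k$*
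$$|\Lambda_k-\Lambda_l|\le4M'\sqrt{\beta_k\vee\beta_l}\,\big(\sqrt{s_k}\,|G_k|+\sqrt{s_l}\,G\big).$$

*Proof.* By **CR**, the $H_k$ commute and $P_kS_m=P_mS_k$. Hence
$$\Lambda_k-\Lambda_m=\langle(I-P_m)x_0,S_k\varepsilon\rangle-\langle(I-P_k)x_0,S_m\varepsilon\rangle .$$
We have $\|S_k\|\le\max|hg|\,\|R_k\|$ and $\|(I-P_k)x_0\|^2\le\max(1-h^2g)\,\beta_k$. The linear form $\Lambda_k-\Lambda_m$ thus has standard deviation at most
$$2M'\sqrt{(s_k\vee s_m)(\beta_k\vee\beta_m)}.$$

For $i\ge1$ let $\mathcal K_i=\{m:s_m\le4^{-i}s_l\}$. When this set is nonempty, let $k_i$ minimize $\beta$ on it. Put $k_0=l$. Given $k$, let $\iota$ be the largest $i$ with $k\in\mathcal K_i$, or $\iota=0$ if there is none. Then $s_{k_\iota}\le4s_k$, and $\beta_{k_i}\le\beta_k\vee\beta_l$ for all $i\le\iota$. Write
$$\Lambda_k-\Lambda_l=(\Lambda_k-\Lambda_{k_\iota})+\sum_{i=1}^\iota(\Lambda_{k_i}-\Lambda_{k_{i-1}}).$$
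The first term has standard deviation at most $4M'\sqrt{s_k(\beta_k\vee\beta_l)}$. The $i$-th increment has standard deviation at most $4M'2^{-i}\sqrt{s_l(\beta_k\vee\beta_l)}$.

Let $G_k$ and $G_i'$ be these terms divided by their standard deviations, with $0/0=0$. The $G_i'$ do not depend on $k$, and $G=\sum_i2^{-i}|G_i'|$ has the required properties. □

**Lemma 4.3.** *If $1\le c<c_q$, there are finitely supported probability measures $\mu,\mu'$ on $\mathcal H$, with the same moments of orders $2,\dots,2q$, such that*
$$\int(1-h)^2d\mu>c\int(1-h)^2d\mu'.$$

*Proof.* Let $\varphi(h)=(h^2,\dots,h^{2q})$. If the claim fails, the convex hull of the points
$$\big(\varphi(h)-\varphi(h'),\ (1-h)^2-c(1-h')^2\big),\qquad h,h'\in\mathcal H,$$
does not meet the ray $\{0\}\times(0,\infty)$. Separation gives a nonzero pair $(a,\tau)$ with $\tau\ge0$ such that the polynomial $P=\langle a,\varphi\rangle$ satisfies
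$$P(h)-P(h')+\tau\big[(1-h)^2-c(1-h')^2\big]\le0\qquad(h,h'\in\mathcal H).$$
If $\tau=0$, then $P$ is constant and $a=0$, which is excluded. So we may take $\tau=1$. Setting first $h'=1$ and then $h=1$ gives
$$(1-h)^2\le P(1)-P(h)\le c(1-h)^2\qquad(h\in\mathcal H).$$
Hence $P(1)-P(h)=(1-h)^2Q(h)$, where $Q$ has degree at most $2q-2$ and $1\le Q\le c$ on $\mathcal H$. As $P'(0)=0$, we have $Q'(0)=2Q(0)$. Thus $Q/Q(0)\in\mathcal Q_q$ and $c_q\le c$, a contradiction. □

The last lemma turns matching moments into a statistical lower bound. Ill-posedness is used to make the inner products in the data space uninformative.

Let $\mathcal F$ be a set of monomials in $K$ variables. For filters $h_1,\dots,h_K$, an *$\mathcal F$-rule* is a possibly randomized rule that depends on the data only through $\|\mathbf y\|^2$ and the sums
$$\sum_jf(h_{1,j},\dots,h_{K,j})Z_j^2\quad(f\in\mathcal F),\qquad\sum_j\lambda_j^2f(h_{1,j},\dots,h_{K,j})Z_j^2\quad(f\text{ any monomial}).$$

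**Lemma 4.4.** *Assume **AN** and **SD**. Let $e_1,\dots,e_K$ be finitely supported positive measures on $\mathcal H^K$ that give the same integral to each $f\in\mathcal F$. Put $B_{kl}=\int(1-z_l)^2de_k(z)$. If $c\ge1$ and*
$$\min_l\sum_kB_{kl}>c\sum_kB_{kk}, \tag{13}$$
*then $c$ is unattainable for $\mathcal F$-rules.*

*Proof.* By homogeneity we may assume that all masses are at most $1/2$. Let $\bar e=\sum_ke_k$, and list its support as $z^1,\dots,z^r$, in any order. Fix $0<\tau\le1/2$. Since $\lambda_j\to0$, there are integers $0=j_0<j_1<\dots<j_r$ such that
$$\tau_i:=\lambda_{j_i}^2/\lambda_{j_{i-1}+1}^2\le\tau.$$
Define $h_{k,j}=z_k^i$ on the block $j_{i-1}<j\le j_i$, and $h_{k,j}=0$ for $j>j_r$.

For each $k$ we define a prior on $x_0$. The signal vanishes outside the set $\mathcal J$ of first and last indices of the blocks. For $j=j_i$ and $j'=j_{i-1}+1$, its coordinates are the nonnegative numbers given by
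$$x_{0,j}^2=\frac{e_k(z^i)}{1-\tau_i}+\tau\zeta_j,\qquad x_{0,j'}^2=\frac{\tau_i\,(\bar e(z^i)-e_k(z^i))}{1-\tau_i}+\tau\zeta_{j'},$$
where the $\zeta$'s are independent and uniform on $[0,1]$. Neither of the quantities
$$x_{0,j}^2+x_{0,j'}^2-e_k(z^i),\qquad\lambda_j^2x_{0,j}^2+\lambda_{j'}^2x_{0,j'}^2 \tag{14}$$
depends on $k$, and the first is $O(\tau)$. Under the $k$-th prior we therefore have $b_l=B_{kl}+O(\tau)$, and $\|x_0\|\le1$ if $\tau$ is small.

Each statistic available to the rule is the sum of a contribution from $Z_{\mathcal J}$ and a function of $\varepsilon$ alone. Replace $Z_{\mathcal J}$ by $x_{0,\mathcal J}$ in these contributions. By (14) and the hypothesis on $\mathcal F$, the joint law of the resulting statistics does not depend on $k$.

The vector $x_{0,\mathcal J}$ is independent of $\varepsilon$ and has a fixed Lebesgue density. The difference $Z_{\mathcal J}-x_{0,\mathcal J}$ is a function of $\varepsilon$ that tends to zero in probability. By continuity of translation in $L^1$, the total variation distance between the laws of $(Z_{\mathcal J},\varepsilon)$ and $(x_{0,\mathcal J},\varepsilon)$ tends to zero. Consequently, under the $k$-th prior,
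$$\mathbb P(\hat k=l)=p_l+o(1),$$
uniformly over rules, where the probability vector $(p_l)$ does not depend on $k$.

Finally, $v_l\to0$ and $\mathbb E\max_l\big|\|\hat x_l-x_0\|^2-b_l\big|\to0$. Averaging over the $K$ priors, the supremum in (8) is at least
$$\frac1K\Big(\min_l\sum_kB_{kl}-c\sum_kB_{kk}\Big)-O(\tau)-o(1).$$
By (13), this is bounded away from zero when $\tau$ is small and $n$ is large. □

## References

[1] F. Bauer and M. Reiß. Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems* 24 (2008).

[2] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.* 3 (2001).

[3] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

[4] L. Cavalier, G. K. Golubev, D. Picard and A. B. Tsybakov. Oracle inequalities for inverse problems. *Ann. Statist.* 30 (2002).

[5] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39 (2011).

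[6] Y. Golubev. On universal oracle inequalities related to high-dimensional linear models. *Ann. Statist.* 38 (2010).

[7] F. Götze, H. Sambale and A. Sinulis. Concentration inequalities for polynomials in α-sub-exponential random variables. *Electron. J. Probab.* 26 (2021).

[8] S. Kindermann and A. Neubauer. On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. *Inverse Probl. Imaging* 2 (2008).

[9] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS* (2018).

[10] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999).

[11] H. Li and F. Werner. Empirical risk minimization as parameter choice rule for general linear regularization methods. arXiv:1703.07809.

[12] H. Li and F. Werner. Adaptive minimax optimality in statistical inverse problems via SOLIT – Sharp Optimal Lepskii-Inspired Tuning. arXiv:2304.10356.

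[13] J.-M. Loubes and C. Ludeña. Adaptive complexity regularization for linear inverse problems. arXiv:0807.4859.

[14] F. Lucka, K. Proksch, C. Brune, N. Bissantz, M. Burger, H. Dette and F. Wübbeling. Risk estimators for choosing regularization parameters in ill-posed problems – properties and limitations. arXiv:1701.04970.

[15] P. Mathé and S. V. Pereverzev. Regularization of some linear ill-posed problems with discretized random noisy data. *Math. Comp.* 75 (2006).

[16] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8 (1992).
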